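\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bbx}{\mathbb{X}}
\newcommand{\bby}{\mathbb{Y}}
\newcommand{\bbg}{\mathbb{G}}
\newcommand{\bbn}{\mathbb{N}}
\DeclareMathOperator{\ind}{ind}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\begin{document}

\title{Sharp tolerances for the set-valued continuity of\\ parameterized Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a fixed tolerance $\epsilon$ must be before the equilibria of a parameterized game can be described by a set that moves continuously with the parameter. For two players with compact action spaces and payoffs in $[0,1]$, the $\epsilon$-Nash equilibria always contain a continuous nonempty set-valued mapping if, and only if, $\epsilon>1/8$. This mapping can always be made to contain every Nash equilibrium if, and only if, $\epsilon>1/4$. For $\epsilon>1/3$ it can also be made Lipschitz in the payoffs, with a constant independent of the action spaces. We characterize the first two thresholds for every number $n$ of players. The first stays below $1/2$ however many players, actions and parameters there are. Without compactness, both rise to $1-1/n$.
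\end{abstract}

\section{Introduction}\label{Sec:Intro}
A small error in the calibration of a game can create or destroy a Nash equilibrium. Feinstein~\cite{F20} showed that approximate equilibria repair this in the limit. Let $h(x)$ be the set of Nash equilibria at the parameter $x$, and let $h^\epsilon(x)$ and $\bar h^\epsilon(x)$ be the sets of strategy profiles with regret $<\epsilon$ and $\leq\epsilon$ respectively. He proved that
\[h(x)=\lim_{\epsilon\searrow0}\liminf_{k\to\infty}h^\epsilon(x_k)=\lim_{\epsilon\searrow0}\limsup_{k\to\infty}h^\epsilon(x_k)\quad\text{when }x_k\to x,\]
even for non-compact strategy spaces. The proof uses that $h^\epsilon$ has an open graph and that $\bar h^\epsilon$ has a closed graph. The two halves of continuity thus belong to two different mappings, and they meet only as $\epsilon\searrow0$.

Anyone who reports a set of predictions has to fix $\epsilon$. This leads to our question: \emph{for which fixed $\epsilon$ is there a continuous set-valued mapping $\Phi$ with $h\subseteq\Phi\subseteq h^\epsilon$?} Such a $\Phi$ misses no equilibrium, contains only approximate equilibria, and is insensitive to small calibration errors. We also ask what happens if $\Phi$ may miss equilibria but must be nonempty, and when one can simply take $\bar h^\epsilon$ itself.

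Figure~\ref{Fig:Summary} collects the answers for $n$ players with payoffs in $[0,1]$. Each property holds for all games, over all metric parameter spaces, when $\epsilon$ is above the stated value. Below that value it fails for a game with one real parameter. The constant $\theta_n$ is the value of a finite-dimensional optimization problem over games with two actions, and
\[\theta_2=\frac18,\qquad \theta_n<\frac12,\qquad \theta_n=\frac12-\frac12\sqrt{\frac{\ln n}{n}}+O\big(n^{-1/2}\big).\]
The second threshold tends to $1$ as $n\to\infty$. In large games, therefore, following some equilibria continuously is much cheaper than following all of them. For two players we also prove Lipschitz estimates that do not depend on the number of actions (Theorem~\ref{Thm:Lipschitz}).

\begin{figure}[t]
\centering
$\boxed{\begin{array}{l|c|c|c}
 & \text{compact, } n=2 & \text{compact, any } n & \text{non-compact}\\ \hline
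\emptyset\neq\Phi\subseteq h^\epsilon,\ \Phi\text{ continuous} & 1/8 & \theta_n & 1-1/n\\
h\subseteq\Phi\subseteq h^\epsilon,\ \Phi\text{ continuous} & 1/4 & (n-1)\,n^{-n/(n-1)} & 1-1/n\\
\bar h^\epsilon\text{ continuous} & 1/2 & 1-1/n & 1-1/n
\end{array}}$
\caption{Threshold values of $\epsilon$, from Theorems~\ref{Thm:Inner},~\ref{Thm:Outer} and~\ref{Thm:Noncompact}.}
\label{Fig:Summary}
\end{figure}

The theory of essential and stable equilibria~\cite{WJ62,KM86} identifies the equilibria of a given game that survive small perturbations. Lower continuity properties of approximate equilibria appear in~\cite{FL86,MM06} as well as~\cite{F20}. Inclusions between the approximate equilibria of nearby games, at different tolerances, are used when games are estimated from samples~\cite{MCG22}. Neyman~\cite{N26} obtains continuous selections for approximate solution concepts with convex values, such as correlated equilibria, while for Nash equilibria he obtains a finite cover by local selections. The topology of the approximate equilibria of a single game has been used to rule out convergent dynamics~\cite{MPPS22,SFJP26}. We know of no earlier work that gives a threshold for the first two rows of Figure~\ref{Fig:Summary}.

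Several tools are borrowed. Mixing a fixed profile with a best response, as in Lemma~\ref{Lemma:Connect}, comes from the tracing procedure and related homotopies~\cite{H75,ET91}. Deducing connectedness from a fixed point theorem follows~\cite{B60,SS23}. The descent in Theorem~\ref{Thm:Noncompact} is a form of that in~\cite{TS08}, and the constant $1-1/n$ is familiar from approximation algorithms~\cite{HRS08}. Appendix~\ref{Sec:Insertion} is a quantitative relative of Nepomnyashchii's theorem on continuous multivalued selections~\cite{N85}. The main new arguments are a homotopy between two coupled copies of a game (Lemma~\ref{Lemma:Principal}) and a fixed point argument on polygonal paths (Proposition~\ref{Prop:Short}).

The paper is organized as follows. Section~\ref{Sec:Motivation} works through a $2\times2$ game. Section~\ref{Sec:Main} fixes notation and proves the main results, and Section~\ref{Sec:Conclusion} states what remains open. Appendix~\ref{Sec:Background} recalls the fixed point theory that we use. Appendix~\ref{Sec:Insertion} constructs continuous set-valued mappings from paths, and Appendix~\ref{Sec:Theta} studies $\theta_n$.

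\section{Motivating example}\label{Sec:Motivation}
Two players each choose action $0$ or action $1$. Action $0$ pays nothing. Action $1$ pays $1$ if the opponent also chooses it, and pays $x\in[0,1]$ otherwise. Let $y_i$ be the probability that player $i$ chooses action $1$, and set $\chi(y):=\sqrt{(1-y_1)(1-y_2)}$. The larger of the two regrets is
\[\max\{1-y_1,1-y_2\}-(1-x)\chi(y)^2\;\geq\;\chi(y)-(1-x)\chi(y)^2,\]
with equality on the diagonal. Thus $h(0)=\{(0,0),(1,1)\}$, and $h(x)=\{(1,1)\}$ for $x>0$.

Passing to approximate equilibria only postpones this jump. For $\epsilon<1/2$, the profile $(0,0)$ is an isolated point of $\bar h^\epsilon(x)$ at $x=\epsilon$, and it disappears as soon as $x>\epsilon$.

One can do better by removing $(0,0)$ gradually. Regret on the diagonal is at most $1/4+x$. So if $0<x_0<\epsilon-1/4$, then
\[\Phi(x):=\big\{(t,t)\;\big|\;\min\{1,x/x_0\}\leq t\leq1\big\}\]
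is continuous and satisfies $h\subseteq\Phi\subseteq h^\epsilon$. No such mapping exists for $\epsilon\leq1/4$. Indeed, $\max_{\Phi(x)}\chi$ would equal $1$ at $x=0$ and be less than $1/2$ at $x=1$. Some $\Phi(x)$ would then contain a profile with $\chi=1/2$, whose regret is at least $1/4$.

If we are willing to miss equilibria, the constant mapping $\{(1,1)\}$ is enough in this example. That can fail too. In the pure coordination game, where matching pays $1$ and mismatching pays $0$, regret is at least $1/8$ on the boundaries of the two squares $\{y_1,y_2>3/4\}$ and $\{y_1,y_2<1/4\}$. Suppose $\Phi\subseteq h^{1/8}$ is continuous. If we arrive at this game from one in which action $1$ is dominant, $\Phi$ is trapped in the first square. If we arrive from one in which action $0$ is dominant, it is trapped in the second. We will see that no larger two player game is worse than these examples.

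\section{Continuous sets of approximate Nash equilibria}\label{Sec:Main}

\subsection{Setting and notation}\label{Sec:Setting}
There are $n\geq2$ players. Player $i$ has a separable metric space of actions $A_i$, and $\bby_i$ is the set of Borel probability measures on $A_i$. Let $\bby:=\prod_i\bby_i$. A game $u=(u_i)$ consists of Borel payoffs $u_i:\prod_jA_j\to[0,1]$, extended to $\bby$ by integration. The regrets at $y\in\bby$ are
\[r_i^u(y):=\sup_{z_i\in\bby_i}u_i(z_i,y_{-i})-u_i(y),\qquad r^u(y):=\max_ir_i^u(y).\]
We write $h(u)$, $h^\epsilon(u)$ and $\bar h^\epsilon(u)$ for the sets on which $r^u=0$, $r^u<\epsilon$ and $r^u\leq\epsilon$ respectively.

We measure the distance between games by $\rho(u,v):=2\max_i\|u_i-v_i\|_\infty$, so that $|r_i^u-r_i^v|\leq\rho(u,v)$. On $\bby$ we use the total variation metric $d(y,z):=\max_i\sup_E|y_i(E)-z_i(E)|\leq1$, with Hausdorff distance $d_H$. A \emph{parameterized game} is a $\rho$-continuous map $x\mapsto u^x$ on a metric space $\bbx$. We abbreviate $h(u^x)$ to $h(x)$, and likewise for the other sets.

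Regret lies in $[0,1]$ and is affine in the player's own strategy. If $y_j=az_j+(1-a)z_j'$ for all $j\neq i$, then the joint law of the opponents is a mixture that gives weight $a^{n-1}$ to $z_{-i}$. Hence
\begin{equation}\label{Eq:Mix}
r_i^u(y_i,y_{-i})\leq a^{n-1}r_i^u(y_i,z_{-i})+1-a^{n-1}.
\end{equation}

The next assumption is in force everywhere except Section~\ref{Sec:Noncompact}.

\begin{assumption}\label{Ass:Compact}
The action spaces are compact and the payoffs are continuous.
\end{assumption}

Let $\bbg$ be the convex set of all such games on the given action spaces. Topological terms for $\bby$ refer to the weak topology. In it, $\bby$ is compact and metrizable, has a base of convex open sets, and payoffs and regrets are continuous.

\begin{definition}\label{Defn:Main}
A \textbf{\emph{continuous $\epsilon$-multiselection}} of a parameterized game is a mapping $\Phi$ on $\bbx$ that is upper and lower continuous, has nonempty compact values, and satisfies $\Phi(x)\subseteq h^\epsilon(x)$ for all $x$. It \textbf{\emph{encloses}} a mapping $B$ if $B(x)\subseteq\Phi(x)$ for all $x$.
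\end{definition}

\begin{remark}\label{Rem:Continuity}
For the positive results it suffices to treat $\bbx=\bbg$ and then compose with $x\mapsto u^x$. The mappings we build are continuous for $d_H$, which for compact values implies upper and lower continuity. The negative results use only that $\max_{\Phi(x)}\chi$ and $\min_{\Phi(x)}\chi$ are continuous in $x$ whenever $\chi$ is continuous.
\end{remark}

For games with actions $\{0,1\}$ we identify $y_i$ with the probability of action $1$. Any multi-affine functions $D_i:[0,1]^{n-1}\to[-1,1]$ define such a game: action $1$ pays $(1+D_i)/2$ and action $0$ pays $(1-D_i)/2$. Its regrets are
\begin{equation}\label{Eq:Binary}
r_i(y)=(1-y_i)D_i(y_{-i})^++y_iD_i(y_{-i})^-.
\end{equation}

Two constants govern our results. The first is
\begin{equation}\label{Eq:Theta}
\theta_n:=\max\;\min_{1\leq i\leq k}\;\min\big\{(1-p_i)D_i(p_{-i}),\;-q_iD_i(q_{-i})\big\},
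\end{equation}
where the maximum is over $1\leq k\leq n$, numbers $0\leq q_i\leq p_i\leq1$, and multi-affine $D_i:[0,1]^{k-1}\to[-1,1]$. In words, everyone wants to move up at the high profile $p$ and down at the low profile $q$, and the smallest of their regrets is as large as possible. The second is
\begin{equation}\label{Eq:Tau}
\tau_n(\delta):=\max_{a\in[0,1]}\big[a-(1-\delta)a^n\big],\qquad\delta\geq0.
\end{equation}
This function is nondecreasing and $1$-Lipschitz. For $\delta<1-1/n$ the maximizer is $a^*=(n(1-\delta))^{-1/(n-1)}<1$, and $\tau_n(\delta)=(1-1/n)a^*>\delta$. In particular $\tau_n(0)=(n-1)n^{-n/(n-1)}$.

\begin{proposition}\label{Prop:Theta}
\begin{enumerate}
\item $1/8\leq\theta_n\leq\tau_n(0)/2<1/2$. In particular $\theta_2=1/8$.
\item The maximum in~\eqref{Eq:Theta} is attained with every $D_i$ nondecreasing in each variable.
\item $\theta_n=\frac12-\frac12\sqrt{(\ln n)/n}+O(n^{-1/2})$.
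\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{Sec:Theta}.

\subsection{Continuous multiselections}\label{Sec:Inner}
The set $h^\epsilon(u)$ may have many components. We show that for $\epsilon>\theta_n$ one of them is distinguished, and that this choice is consistent across nearby games.

Call a continuous map $\beta:\bby\to\bby$ a \emph{$\zeta$-response} for $u$ if $r_i^u(\beta_i(y),y_{-i})\leq\zeta$ for all $i$ and $y$. One exists for every $\zeta>0$. Indeed, a best response to $y$ has regret below $\zeta$ on a neighborhood of $y$, and these local choices can be averaged by a partition of unity. Fixed points of a $\zeta$-response lie in $\bar h^\zeta(u)$.

Every component $W$ of $h^\epsilon(u)$ is open, and its boundary is disjoint from $h^\epsilon(u)$. So for $\zeta<\epsilon$ the fixed point index $\ind(W):=\ind(\beta,W)$ is defined (see Appendix~\ref{Sec:Background}). The straight line homotopy between two responses shows that it does not depend on $\beta$ or $\zeta$. By compactness only finitely many components contain fixed points of $\beta$, and their indices sum to $1$.

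\begin{lemma}\label{Lemma:Principal}
Let $\epsilon>\theta_n$. Exactly one component $W^\epsilon(u)$ of $h^\epsilon(u)$ has nonzero index, and it contains a Nash equilibrium. Moreover, $W^\epsilon(v)\subseteq W^{\epsilon+\kappa}(u)$ whenever $\rho(u,v)\leq\kappa$.
\end{lemma}
\begin{proof}
Suppose that distinct components $W$ and $W'$ both have nonzero index. Fix $\zeta>0$ with $\theta_n+3\zeta<\epsilon$, and a $\zeta$-response $\beta$. We run two copies of the game and let each player pull her two strategies together as far as a regret budget $\lambda$ allows.

For $(y,z)\in\bby\times\bby$ write $\hat y:=\beta(y)$ and $\hat z:=\beta(z)$, and put
\[a_i:=u_i(\hat y_i,y_{-i})-u_i(\hat z_i,y_{-i}),\qquad b_i:=u_i(\hat z_i,z_{-i})-u_i(\hat y_i,z_{-i}).\]
For $0\leq\lambda\leq\bar\lambda:=\theta_n+2\zeta$ define
\[\tilde s_i:=\frac{\lambda}{a_i^++\zeta},\qquad\tilde t_i:=\frac{\lambda}{b_i^++\zeta},\qquad(s_i,t_i):=\frac{(\tilde s_i,\tilde t_i)}{\max\{1,\tilde s_i+\tilde t_i\}},\]
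and
\[T_\lambda(y,z):=\Big(\big((1-s_i)\hat y_i+s_i\hat z_i\big)_i\;,\;\big(t_i\hat y_i+(1-t_i)\hat z_i\big)_i\Big).\]
This is a homotopy of continuous self-maps of $\bby\times\bby$, with $T_0=\beta\times\beta$. At a fixed point of $T_\lambda$,
\[r_i^u(y)=r_i^u(\hat y_i,y_{-i})+s_ia_i\leq\zeta+\lambda<\epsilon,\]
and in the same way $r_i^u(z)<\epsilon$. Thus no fixed point lies on the boundary of $W\times W'$. It follows that $\ind(T_{\bar\lambda},W\times W')=\ind(W)\ind(W')\neq0$, so $T_{\bar\lambda}$ has a fixed point $(y,z)\in W\times W'$.

At this point let $J:=\{i\;|\;s_i+t_i<1\}$. For $i\notin J$ we have $y_i=z_i$. Since $y\neq z$, the set $J$ is nonempty. For $i\in J$ we have $s_i(a_i^++\zeta)=t_i(b_i^++\zeta)=\bar\lambda$, and therefore
\[s_ia_i\geq\theta_n+\zeta,\qquad t_ib_i\geq\theta_n+\zeta.\]
For $i\in J$ set $p_i:=1-s_i$ and $q_i:=t_i<p_i$. For $\xi\in[0,1]^{J\setminus\{i\}}$, let $D_i(\xi)$ be the payoff of $\hat y_i$ minus that of $\hat z_i$ when each $j\in J\setminus\{i\}$ plays $\xi_j\hat y_j+(1-\xi_j)\hat z_j$ and each $j\notin J$ plays $y_j$. Then $D_i$ is multi-affine with values in $[-1,1]$, and $D_i(p_{-i})=a_i$ and $D_i(q_{-i})=-b_i$. These data are feasible in~\eqref{Eq:Theta} with $k=|J|$, and their value is at least $\theta_n+\zeta$. This is a contradiction.

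As the indices sum to $1$, exactly one component has nonzero index. It contains a fixed point of a $\zeta$-response for every small $\zeta$. A limit point of these as $\zeta\searrow0$ is a Nash equilibrium. It lies in the component, because the boundary is disjoint from $h^\epsilon(u)$.

Finally, let $\rho(u,v)\leq\kappa$ and let $\beta$ be a $\zeta$-response for $v$ with $\zeta<\epsilon$. Then $\beta$ is a $(\zeta+\kappa)$-response for $u$, and all of its fixed points lie in $h^\epsilon(v)\subseteq h^{\epsilon+\kappa}(u)$. By additivity, the index of a component of $h^{\epsilon+\kappa}(u)$ is the sum of the indices of the components of $h^\epsilon(v)$ inside it. The one that contains $W^\epsilon(v)$ therefore has index $1$.
\end{proof}

\begin{theorem}\label{Thm:Inner}
Every parameterized $n$ player game satisfying Assumption~\ref{Ass:Compact} has a continuous $\epsilon$-multiselection if, and only if, $\epsilon>\theta_n$. In that case $\Phi$ can be chosen so that every $\Phi(x)$ contains a Nash equilibrium and, if the action sets are finite, so that $\Phi$ is Lipschitz in the payoffs.
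\end{theorem}
\begin{proof}
Let $\epsilon>\theta_n$. Choose $\epsilon_0>\theta_n$ and $\Delta>0$ with $\epsilon_0+6\Delta<\epsilon$, and set $B(u):=W^{\epsilon_0}(u)$. If $\rho(u,v)\leq2\Delta$, then by Lemma~\ref{Lemma:Principal} both $B(u)$ and $B(v)$ lie in the connected set $W^{\epsilon_0+2\Delta}(u)$. Proposition~\ref{Prop:Insertion} gives a continuous $\Phi$ with $B\subseteq\Phi\subseteq\bar h^{\epsilon_0+6\Delta}\subseteq h^\epsilon$, which is Lipschitz for finite action sets.

Now let $\epsilon\leq\theta_n$, and take a maximizer $(k,p,q,D)$ of~\eqref{Eq:Theta} with nondecreasing $D_i$. For $x\in[-1,1]$ consider the two-action game given by
\[D_i^x:=(1-|x|)D_i+x\quad\text{for }i\leq k,\]
in which any further players have constant payoffs. Suppose that $\Phi$ is a continuous $\epsilon$-multiselection, and let $\chi(y):=\min_{i\leq k}(y_i-p_i)$.

Take $x\geq0$, so that $D_i^x\geq D_i$. If $\chi(y)=0$, then $y_j\geq p_j$ for all $j\leq k$, with equality for some index $i$. By~\eqref{Eq:Binary} and monotonicity, the regret of that player is at least $(1-p_i)D_i(p_{-i})\geq\theta_n$. So $\min_{\Phi(x)}\chi$ never vanishes on $[0,1]$. It is positive at $x=1$, since there $y\in h^\epsilon(1)$ gives $1-y_i<\theta_n\leq1-p_i$ for all $i\leq k$. By continuity it is positive at $x=0$, and so $y_1>p_1$ on $\Phi(0)$.

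The same argument on $[-1,0]$, with $\min_{i\leq k}(q_i-y_i)$ in place of $\chi$, gives $y_1<q_1$ on $\Phi(0)$. Since $q_1\leq p_1$, the set $\Phi(0)$ is empty, which is a contradiction.
\end{proof}

\subsection{Enclosing all equilibria}\label{Sec:Outer}
The component $W^\epsilon(u)$ can miss equilibria, as happens in Section~\ref{Sec:Motivation}. To retain all of them we need a larger tolerance. We treat the more general problem of enclosing $\bar h^\delta$, where $\bar h^0=h$.

\begin{lemma}\label{Lemma:Connect}
For every $u\in\bbg$ and $\alpha\geq0$, the set $\bar h^\alpha(u)$ lies in one component of $\bar h^{\tau_n(\alpha)}(u)$.
\end{lemma}
\begin{proof}
Suppose not. The compact set $\bar h^{\tau_n(\alpha)}(u)$ is then a disjoint union of closed sets $K_0$ and $K_1$, with points $z^j\in K_j\cap\bar h^\alpha(u)$. Choose a continuous $\lambda:\bby\to[-1,1]$ equal to $1$ on $K_0$ and to $-1$ on $K_1$. Let $H(y)$ be the set of profiles of best responses to $y$. By Theorem~\ref{Thm:Kakutani} there is a point
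\[y\in\lambda(y)^+z^1+\lambda(y)^-z^0+(1-|\lambda(y)|)H(y).\]
Thus $y=az^j+(1-a)\hat y$ for some $j\in\{0,1\}$, $a\in[0,1]$ and $\hat y\in H(y)$. By~\eqref{Eq:Mix},
\[r_i^u(y)=a\,r_i^u(z^j_i,y_{-i})\leq a\big(a^{n-1}\alpha+1-a^{n-1}\big)\leq\tau_n(\alpha).\]
Hence $y\in K_0\cup K_1$. But $y\in K_0$ forces $y=z^1\in K_1$, and $y\in K_1$ forces $y=z^0\in K_0$.
\end{proof}

\begin{theorem}\label{Thm:Outer}
Let $0\leq\delta<1-1/n$. Every parameterized $n$ player game satisfying Assumption~\ref{Ass:Compact} has a continuous $\epsilon$-multiselection enclosing $\bar h^\delta$ if, and only if, $\epsilon>\tau_n(\delta)$. In that case, if the action sets are finite, it can be chosen Lipschitz in the payoffs.
\end{theorem}
\begin{proof}
Let $\epsilon>\tau_n(\delta)+6\Delta$ with $\Delta>0$, and set $B:=\bar h^\delta$. If $\rho(u,v)\leq2\Delta$, then $B(u)\cup B(v)\subseteq\bar h^{\delta+2\Delta}(u)$. By Lemma~\ref{Lemma:Connect}, this set lies in a connected subset of $\bar h^{\tau_n(\delta)+2\Delta}(u)$. Proposition~\ref{Prop:Insertion} supplies $\Phi$.

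Conversely, let $\epsilon\leq\tau_n(\delta)$. For $x\in[\delta,1]$ consider the two-action game given by
\[D_i^x(y_{-i}):=1-(1-x)\prod_{j\neq i}(1-y_j).\]
Let $\chi(y):=\prod_j(1-y_j)^{1/n}$. By~\eqref{Eq:Binary}, the regret at $y$ is
\[\max_i(1-y_i)-(1-x)\chi(y)^n\;\geq\;\chi(y)-(1-\delta)\chi(y)^n.\]
So $h^\epsilon(x)$ contains no point at which $\chi$ equals the maximizer $a^*<1$ of~\eqref{Eq:Tau}. Suppose a continuous $\epsilon$-multiselection $\Phi$ encloses $\bar h^\delta$. At $x=\delta$ the profile $y=0$ has regret $\delta$, so $\max_{\Phi(\delta)}\chi=1$. At $x=1$ the regret is at least $\chi$, so $\max_{\Phi(1)}\chi<\epsilon\leq a^*$. Then $\max_{\Phi(x)}\chi=a^*$ for some $x$, which is a contradiction.
\end{proof}

\begin{remark}\label{Rem:Itself}
If $\bar h^\delta$ were continuous for some $\delta<1-1/n$, it would be a continuous $\tau_n(\delta)$-multiselection enclosing itself. It is therefore discontinuous in the last example.
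\end{remark}

\subsection{Sensitivity analysis for two players}\label{Sec:Lipschitz}
The Lipschitz constants obtained so far come from a covering argument and depend on the number of actions. To remove this dependence, connectedness is not enough: we need paths whose length is bounded uniformly over all games. We find all the vertices of such a path at once, as a single fixed point. The first lemma provides one step for one player.

\begin{lemma}\label{Lemma:Step}
Let $\ell_0,\ell_1:\bby_i\to[0,1]$ be continuous and affine, each with minimum $0$, and put $\ell_t:=(1-t)\ell_0+t\ell_1$. Let $\alpha\geq1/4$ and $\ell_0(p)\leq\alpha$. Then there is $p'\in\bby_i$ with $\ell_1(p')\leq\alpha$ and
\[\ell_t\big((1-t)p+tp'\big)-\min\ell_t\leq\tau_2(\alpha)\quad\forall t\in[0,1].\]
\end{lemma}
\begin{proof}
Let $p'$ minimize $\ell_0+\ell_1$ subject to $\ell_1\leq\alpha$, and write $\xi:=\ell_0(p')$ and $\eta:=\ell_1(p')$. The constraint is strictly feasible. By Lagrange duality, $p'$ minimizes $\ell_0+\kappa\ell_1$ over $\bby_i$ for some $\kappa\geq1$, and $\eta=\alpha$ if $\kappa>1$. Comparison with a zero of $\ell_1$ gives $\xi+\kappa\eta\leq1$. As $\ell_0,\ell_1\geq0$, we also have
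\begin{equation}\label{Eq:Support}
\min\ell_t\geq\min\{1-t,t/\kappa\}\,(\xi+\kappa\eta).
\end{equation}
Since $\ell_t(p)\leq(1-t)\alpha+t$, the quantity to be bounded is at most
\begin{equation}\label{Eq:Total}
\alpha(1-t)^2+t(1-t)+E,\qquad E:=t\,\ell_t(p')-\min\ell_t.
\end{equation}
Note that $\tau_2(\alpha)=\max_{a\in[0,1]}[\alpha a^2+a(1-a)]$. There are two cases.
\begin{enumerate}
\item Suppose $t/\kappa\leq1-t$. By~\eqref{Eq:Support},
\[E\leq t\big[(1-t)(\xi-\eta)-\xi/\kappa\big]\leq t(1-t)\big[\xi(1-1/\kappa)-\eta\big].\]
If $\kappa=1$, this is at most $0$. If $\kappa>1$, then $\eta\geq1/4$ and $\xi\leq1-\kappa/4$, so
\[\xi(1-1/\kappa)\leq\tfrac54-\tfrac\kappa4-\tfrac1\kappa\leq\tfrac14\leq\eta.\]
In both cases $E\leq0$, and~\eqref{Eq:Total} is at most $\tau_2(\alpha)$.
\item Suppose $t/\kappa>1-t$, so that $t>1/2$. By~\eqref{Eq:Support}, $\min\ell_t\geq(1-t)(\xi+\eta)$. Hence $E\leq(t^2+t-1)\eta\leq(2t-1)\alpha$, and~\eqref{Eq:Total} is at most $\alpha t^2+t(1-t)\leq\tau_2(\alpha)$.\qedhere
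\end{enumerate}
\end{proof}

\begin{proposition}\label{Prop:Short}
Let $n=2$, $\alpha\geq1/4$ and $N\geq1$. For every $u\in\bbg$, any two points of $\bar h^\alpha(u)$ are joined by a polygonal path with $N$ segments inside $\bar h^{\tau_2(\alpha)+1/N}(u)$.
\end{proposition}
\begin{proof}
Call the points $(p^0,q^0)$ and $(p^N,q^N)$. Let $Z_1$ be the set of sequences $\mathbf p=(p^j)_{j=0}^N$ in $\bby_1$ with these endpoints, and define $Z_2$ in the same way. For $\mathbf q\in Z_2$, let $S_1(\mathbf q)$ be the set of $\mathbf p\in Z_1$ for which player $1$ has regret at most $\tau_2(\alpha)+1/N$ along the whole polygonal path with vertices $(p^j,q^j)$. This mapping has convex values and a closed graph. We claim that its values are nonempty.

Fix $\mathbf q$. If $\ell_0=r_1^u(\cdot,q^j)$ and $\ell_1=r_1^u(\cdot,q^{j+1})$, then the regret of player $1$ against $(1-t)q^j+tq^{j+1}$ is $\ell_t-\min\ell_t$. Starting from $p^0$ and applying Lemma~\ref{Lemma:Step} repeatedly, we obtain a sequence with regret at most $\tau_2(\alpha)$ on every segment. It need not end at $p^N$. Starting from $p^N$ and working backwards gives a second such sequence.

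For $k=0,\dots,N-1$, let $\mathbf p_k\in Z_1$ follow the first sequence for $j\leq k$ and the second for $j>k$. Its regret is at most $1$ on the segment from $k$ to $k+1$, and at most $\tau_2(\alpha)$ on all the others. Each segment is the exceptional one for exactly one $k$. Since regret is affine in the player's own strategy, $\frac1N\sum_k\mathbf p_k\in S_1(\mathbf q)$.

Define $S_2(\mathbf p)$ symmetrically. By Theorem~\ref{Thm:Kakutani}, the mapping $(\mathbf p,\mathbf q)\mapsto S_1(\mathbf q)\times S_2(\mathbf p)$ has a fixed point, and this is the required path.
\end{proof}

\begin{theorem}\label{Thm:Lipschitz}
Let $n=2$, $1/4\leq\delta<1/2$ and $\tau_2(\delta)<\epsilon\leq1$. For any compact action spaces there is a continuous $\epsilon$-multiselection $\Phi$ on $\bbg$ that encloses $\bar h^\delta$ and satisfies
\[d_H(\Phi(u),\Phi(v))\leq\frac{100}{(\epsilon-\tau_2(\delta))^2}\,\rho(u,v)\quad\forall u,v\in\bbg.\]
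In particular, for $1/3<\epsilon\leq1$ there is a mapping $h\subseteq\Phi\subseteq h^\epsilon$ with Lipschitz constant $100(\epsilon-1/3)^{-2}$.
\end{theorem}
\begin{proof}
Put $\Delta:=(\epsilon-\tau_2(\delta))/5$, $N:=\lceil1/\Delta\rceil\leq2/\Delta$ and $B:=\bar h^\delta$. Apply Proposition~\ref{Prop:Short} with $\alpha=\delta+2\Delta$. It shows that the hypothesis of Lemma~\ref{Lemma:Insertion} holds with $c=\tau_2(\delta)+3\Delta$ and $L\equiv N$. The resulting $\Phi$ lies in $\bar h^{c+\Delta}\subseteq h^\epsilon$ and has Lipschitz constant $2N/\Delta\leq4/\Delta^2$. For the last claim take $\delta=1/4$, where $\tau_2(1/4)=1/3$.
\end{proof}

By Theorem~\ref{Thm:Outer}, the condition $\epsilon>\tau_2(\delta)$ cannot be relaxed. So for $\delta\geq1/4$, a Lipschitz bound that is uniform over all action spaces needs no more tolerance than continuity does for $2\times2$ games.

\subsection{Non-compact action spaces}\label{Sec:Noncompact}
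We now drop Assumption~\ref{Ass:Compact}. The limit theorem of~\cite{F20} needs no compactness, but the results above do, even though the constant in Theorem~\ref{Thm:Lipschitz} ignores the size of the game. Here continuity is understood with respect to $d_H$, and values need not be compact.

\begin{theorem}\label{Thm:Noncompact}
\begin{enumerate}
\item If $\epsilon>1-1/n$, then $\bar h^\epsilon(u)\neq\emptyset$ for every game $u$, and
\[d_H\big(\bar h^\epsilon(u),\bar h^\epsilon(v)\big)\leq\frac{\rho(u,v)}{n\epsilon-n+1}.\]
\item There is a game with countably many actions, parameterized by $[0,1]$, that has a Nash equilibrium at every parameter and the following property. For $\epsilon<1-1/n$, no mapping $\Phi\subseteq\bar h^\epsilon$ with nonempty values is continuous.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Let $\mu:=n\epsilon-n+1>0$ and suppose $g:=r^u(y)>\epsilon$. For small $t>0$, choose $\hat y$ with $r_i^u(\hat y_i,y_{-i})\leq t$ for all $i$, and put $y':=(1-t)y+t\hat y$. Then $d(y,y')\leq t$, and~\eqref{Eq:Mix} gives
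\[r^u(y')\leq(1-t)^ng+t^2+1-(1-t)^{n-1}\leq g-t(\mu-Ct),\]
where $C$ depends only on $n$. Repeating this step, we reach $\bar h^\epsilon(u)$ after traveling a distance of at most $t+(g-\epsilon)/(\mu-Ct)$. Letting $t\searrow0$, the distance from $y$ to $\bar h^\epsilon(u)$ is at most $(g-\epsilon)/\mu$. For $y\in\bar h^\epsilon(v)$ we have $g-\epsilon\leq\rho(u,v)$, and the claim follows by symmetry.

\item We add two equilibria to Wald's game of naming the largest number~\cite{W45}. Let $A_i:=\{\mathsf a,\mathsf b\}\cup\bbn$. If anyone names a number, those naming the largest number share a prize of $1$ equally and the others receive $0$. If all play $\mathsf a$, each receives $\min\{1,2x\}$. If all play $\mathsf b$, each receives $\min\{1,2-2x\}$. In the remaining cases all receive $0$. For every $x$, one of the two unanimous profiles pays $1$ to everyone and is a Nash equilibrium.

Let $P:=\prod_iy_i(\mathsf a)$, $Q:=\prod_iy_i(\mathsf b)$, $R:=\prod_iy_i(\{\mathsf a,\mathsf b\})$ and $\chi:=P-Q$. By the AM--GM inequality,
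\[\min\{P,Q\}\leq\sqrt{PQ}\leq2^{-n}R\leq R/(2n).\]
The sum of all payoffs is therefore
\[\Sigma=1-R+n\big(\min\{1,2x\}P+\min\{1,2-2x\}Q\big)\leq1+n|\chi|.\]
Any player can earn arbitrarily close to $1$ by naming a large number, so the regret at $y$ is at least $1-\Sigma/n$. Thus $|\chi|\geq c:=1-1/n-\epsilon>0$ on $\bar h^\epsilon(x)$ for all $x$.

If $x=0$ and $\chi\geq0$, then $\Sigma=1-R+nQ\leq1$. So $\chi\leq-c$ on $\bar h^\epsilon(0)$, and symmetrically $\chi\geq c$ on $\bar h^\epsilon(1)$. The function $\chi$ is Lipschitz. For a continuous $\Phi$, the function $x\mapsto\sup_{\Phi(x)}\chi$ would be continuous, change sign, and avoid $(-c,c)$. This is impossible.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The payoffs in this example are Lipschitz in the parameter and the mixed strategies, so the equicontinuity assumption of~\cite{F20} holds. The proof also rules out continuity in the Vietoris sense used there. Together with Remark~\ref{Rem:Itself}, the theorem completes Figure~\ref{Fig:Summary}.
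\end{remark}

\section{Conclusion}\label{Sec:Conclusion}
Approximate equilibria recover the Nash equilibria in the limit, but no small fixed tolerance yields a continuous set of predictions for all games. We have determined the tolerances that do. For compact games they depend only on the number of players, and the worst cases already occur with two actions and one parameter. With two players, the threshold is $1/8$ for a continuous set containing some equilibrium, $1/4$ for one containing all equilibria, and $1/2$ for the continuity of $\bar h^\epsilon$ itself.

Two questions remain open. We have not evaluated~\eqref{Eq:Theta} in closed form for $n\geq3$. And for two players with $1/4<\epsilon\leq1/3$, we do not know whether $h$ can be enclosed with a Lipschitz constant independent of the number of actions.

\appendix
\section{Fixed point theory}\label{Sec:Background}
Throughout this appendix, $Z$ is a nonempty compact convex metrizable subset of a locally convex Hausdorff space. Such a set is an absolute retract.

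\begin{theorem}[Kakutani--Fan--Glicksberg; {\cite[Corollary 17.55]{AB07}}]\label{Thm:Kakutani}
A set-valued mapping from $Z$ to itself with a closed graph and nonempty convex values has a fixed point.
\end{theorem}

\begin{theorem}[Fixed point index; \cite{GD03,M18}]
To each continuous $T:Z\to Z$ and each open $U\subseteq Z$ whose boundary contains no fixed point of $T$, one can assign an integer $\ind(T,U)$ with the following properties.
\begin{enumerate}
\item $\ind(T,Z)=1$.
\item If disjoint open sets $U_1,\dots,U_k\subseteq U$ contain all fixed points of $T$ in $U$, then $\ind(T,U)=\sum_j\ind(T,U_j)$. In particular, if $\ind(T,U)\neq0$ then $U$ contains a fixed point.
\item The index is constant along homotopies that have no fixed point on the boundary of $U$.
\item $\ind(T\times T',U\times U')=\ind(T,U)\ind(T',U')$.
\end{enumerate}
\end{theorem}

\section{Insertion of continuous set-valued mappings}\label{Sec:Insertion}
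Let $B$ assign a nonempty subset of $\bby$ to each $u\in\bbg$, and fix $\Delta>0$. The length $|\gamma|$ of a polygonal path $\gamma$ is measured in $d$, so each segment has length at most $1$. The construction below retracts a disappearing part of $B$ along a path, as in Section~\ref{Sec:Motivation}.

\begin{lemma}\label{Lemma:Insertion}
Let $c\geq0$ and let $L:\bbg\to[1,\infty)$ be continuous. Suppose that whenever $\rho(u,v)\leq2\Delta$, each point of $B(v)$ is joined to some point of $B(u)$ by a polygonal path in $\bar h^c(u)$ of length at most $L(u)$. Then there is a $d_H$-continuous mapping $\Phi$ with compact values and $B\subseteq\Phi\subseteq\bar h^{c+\Delta}$. If $L$ is constant, then $\Phi$ is $(2L/\Delta)$-Lipschitz.
\end{lemma}
\begin{proof}
Consider pairs $(\gamma,w)$, where $w\in\bbg$ and $\gamma$ is a polygonal path ending in $B(w)$. Define their cost at $u$ by
\[C_u(\gamma,w):=\max_{y\in\gamma}\,(r^u(y)-c)^++\rho(u,w)+\frac{\Delta|\gamma|}{L(u)}.\]
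Let $\Phi_0(u)$ be the set of starting points of the pairs with cost at most $\Delta$. Then $\Phi_0(u)\subseteq\bar h^{c+\Delta}(u)$. The hypothesis gives
\begin{equation}\label{Eq:Near}
B(v)\subseteq\Phi_0(u)\quad\text{whenever }\rho(u,v)\leq2\Delta.
\end{equation}

Let $\kappa:=\rho(u,v)\leq\Delta$ and $\sigma:=2\kappa L(v)/\Delta+|L(u)-L(v)|$. We claim that every $y\in\Phi_0(u)$ is within distance $\sigma$ of a point of $\Phi_0(v)$. Let $(\gamma,w)$ start at $y$ and have cost at most $\Delta$ at $u$. Let $b\in[0,\Delta]$ be the sum of the first two terms of this cost, so that
\[|\gamma|\leq(1-b/\Delta)L(u)\leq(1-b/\Delta)L(v)+|L(u)-L(v)|.\]
If $|\gamma|\leq\sigma$, take the endpoint of $\gamma$. It lies in $\Phi_0(v)$ by~\eqref{Eq:Near}, because $\rho(v,w)\leq2\Delta$. Otherwise delete the initial part of $\gamma$ of length $\sigma$. The remaining path has length at most $(\Delta-b-2\kappa)L(v)/\Delta$, and the first two terms of its cost at $v$ sum to at most $b+2\kappa$. Its cost at $v$ is thus at most $\Delta$, and its starting point proves the claim.

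Let $\Phi(u)$ be the weak closure of $\Phi_0(u)$. It is compact and lies in $\bar h^{c+\Delta}(u)$. Since $\bby$ is compact and $d$ is weakly lower semicontinuous, the claim passes to closures. For $\rho(u,v)\leq\Delta$ we obtain
\[d_H(\Phi(u),\Phi(v))\leq\frac{2\max\{L(u),L(v)\}}{\Delta}\,\rho(u,v)+|L(u)-L(v)|.\]
This proves continuity. For constant $L$, the bound extends to all $u,v$ by subdividing the segment between them.
\end{proof}

\begin{proposition}\label{Prop:Insertion}
Let $b\geq0$. Suppose that whenever $\rho(u,v)\leq2\Delta$, the set $B(u)\cup B(v)$ lies in a connected subset of $\bar h^b(u)$. Then there is a $d_H$-continuous mapping $\Phi$ with compact values and $B\subseteq\Phi\subseteq\bar h^{b+4\Delta}$. If the action sets are finite, $\Phi$ can be chosen Lipschitz.
\end{proposition}
\begin{proof}
For each $w\in\bbg$, cover $\bby$ by a finite number $M(w)$ of convex open sets, on each of which $r^w$ oscillates by at most $\Delta$. If $\rho(u,w)<\Delta$, then $r^u$ oscillates by at most $3\Delta$ on each of these sets.

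Let $K\subseteq\bar h^b(u)$ be connected. Any two of its points are linked by a chain of distinct members of the cover, each meeting $K$, in which consecutive members intersect. Taking one segment in each member gives a polygonal path in $\bar h^{b+3\Delta}(u)$ of length at most $M(w)$.

Take a locally finite partition of unity $(\pi_j)$ on $\bbg$, with $\pi_j$ supported in the open ball of radius $\Delta$ about some $w_j$. Set $L:=\sum_j\pi_jM(w_j)$. For each $u$ there is a $j$ with $\rho(u,w_j)<\Delta$ and $M(w_j)\leq L(u)$. Hence Lemma~\ref{Lemma:Insertion} applies with $c=b+3\Delta$. If the action sets are finite, then $\bbg$ is compact and we may replace $L$ by its maximum.
\end{proof}

\section{The constant $\theta_n$}\label{Sec:Theta}
\begin{proof}[Proof of Proposition~\ref{Prop:Theta}]
The feasible set of~\eqref{Eq:Theta} is compact, so the maximum is attained.
\begin{enumerate}
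\item The choice $k=2$, $p_i=3/4$, $q_i=1/4$ and $D_i(\xi)=2\xi-1$ gives $\theta_n\geq1/8$. Any maximizer therefore has $k\geq2$ and
\begin{equation}\label{Eq:Range}
0<\theta_n\leq q_i\leq p_i\leq1-\theta_n\quad\forall i\leq k.
\end{equation}
Put $s_i:=1-p_i+q_i\in(0,1]$. Then
\begin{equation}\label{Eq:Gap}
\frac{4\theta_n}{s_i}\leq\frac{\theta_n}{1-p_i}+\frac{\theta_n}{q_i}\leq D_i(p_{-i})-D_i(q_{-i}).
\end{equation}
The right side is a difference of expectations of $D_i$ under the product Bernoulli laws $P$ and $Q$ with means $p_{-i}$ and $q_{-i}$. These laws can be coupled to agree with probability $\prod_{j\neq i}s_j$, so the difference is at most $2(1-\prod_{j\neq i}s_j)$. Taking $i$ with $s_i$ minimal yields $2\theta_n\leq s_i(1-s_i^{n-1})\leq\tau_n(0)<1$. Finally, $\tau_2(0)=1/4$.

\item By~\eqref{Eq:Range}, the likelihood ratio $P/Q$ on $\{0,1\}^{k-1}$ is finite and nondecreasing in each coordinate. Consider all functions into $[-1,1]$ with the same $Q$-expectation as $D_i$. By the Neyman--Pearson lemma, the largest $P$-expectation among them is attained by a nondecreasing function of $P/Q$. Its multi-affine extension is nondecreasing, and it can replace $D_i$.

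\item Write $\gamma:=1/2-\theta_n$ and $\gamma_0:=\frac12\sqrt{(\ln n)/(n-1)}$. Take $k=n$, $p_i=1/2+\gamma_0$ and $q_i=1/2-\gamma_0$. Let $D_i$ be the multi-affine extension of the sign of $\sum_{j\neq i}(\xi_j-1/2)$ on $\{0,1\}^{n-1}$. Hoeffding's inequality gives $D_i(p_{-i})=-D_i(q_{-i})\geq1-2n^{-1/2}$. Hence $\gamma\leq\gamma_0+n^{-1/2}$.

For the reverse inequality, take a maximizer with nondecreasing $D_i$ and put $m:=k-1$. Let $P_\pm$ be the product law on $\{0,1\}^m$ with all means equal to $1/2\pm\gamma$. By~\eqref{Eq:Range},~\eqref{Eq:Gap} and monotonicity,
\[4\theta_n\leq E_{P_+}[D_1]-E_{P_-}[D_1]\leq2\Big(1-\sum_\omega\min\{P_+(\omega),P_-(\omega)\}\Big).\]
The last sum is therefore at most $2\gamma$. If $\omega$ has $S$ ones, then
\[P_\pm(\omega)=2^{-m}(1-4\gamma^2)^{m/2}\Big(\frac{1+2\gamma}{1-2\gamma}\Big)^{\pm(S-m/2)}.\]
By Chebyshev's inequality, at least three quarters of all $\omega$ satisfy $|S-m/2|\leq\sqrt m$. As $m\leq n$, we get
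\[2\gamma\geq\frac34(1-4\gamma^2)^{n/2}\Big(\frac{1-2\gamma}{1+2\gamma}\Big)^{\sqrt n}.\]
Taking logarithms and using $\gamma=O(\sqrt{(\ln n)/n})$ gives $2n\gamma^2\geq\frac12\ln n-O(\sqrt{\ln n})$. That is, $\gamma\geq\frac12\sqrt{(\ln n)/n}-O(n^{-1/2})$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
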